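\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Mixed Uncertainty Sets in Networks: Robust Paths and Assignments
Beyond the Submodular Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under mixed uncertainty, a solution is evaluated by a weighted sum of its
worst-case costs over several uncertainty sets. For budgeted sets this objective
is submodular, which is of limited help. On graphs with $\nu$ nodes,
polynomial-time algorithms that can only evaluate a submodular objective cannot
improve the exponent of the approximation ratio $\nu^{2/3}$ for shortest paths,
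or of the trivial ratio $\nu$ for assignments.

We show that mixed uncertainty is easier than this. For graphs without parallel
edges and nonnegative costs, we give randomized polynomial-time algorithms with
ratio $\nu^{9/16}$ for undirected shortest paths, $\nu^{19/31}$ for directed
shortest paths and $\nu^{7/10}$ for assignments, up to factors polylogarithmic in
the input size. The mix may contain any number of interval, budgeted and discrete
sets, and of ellipsoids that are axis-parallel or lie in the nonnegative orthant.
As special cases, we improve the ratio $\nu^{2/3}$ for the minimum color path
problem, and obtain the ratio $O(\nu^{2/3}\log^2\nu)$ for bipartite minimum label
perfect matching.
\end{abstract}

\section{Introduction}

Let $\X\subseteq\{0,1\}^n$ be the feasible set of a combinatorial problem with
uncertain costs. Dokka, Goerigk and Roy \cite{DGR} proposed to describe these
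costs by several uncertainty sets $\cU_1,\dots,\cU_N$ with weights $p_j\ge 0$,
and to solve
\[ \min_{x\in\X}\ \sum_{j\in[N]} p_j \max_{c\in\cU_j} cx. \tag{WRP} \]
On shortest path data, they found that a tuned mix can outperform each of its
ingredients. They also proved that a constant number of budgeted sets \cite{BS}
preserves polynomial solvability, that any mix of budgeted sets has a submodular
objective, and that a mix of discrete sets with at most $K$ scenarios each can be
approximated within $K$.

From submodularity they concluded that budgeted mixes are solvable in polynomial
time on matroids (Corollary~4 of the arXiv version). This is false unless P${}={}$NP.
Take the edges of a graph as items with nominal cost zero. For each node, add a
set with budget one and unit deviations on the incident edges. Then $\binom k2$
items can be selected at cost at most $k$ if and only if there is a $k$-clique.
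For unbounded $N$, the question is thus how well (WRP) can be approximated.

On a graph with $\nu$ nodes, submodularity gives a first answer. Goel, Karande,
Tripathi and Wang \cite{GKTW} obtain the ratio $O(\nu^{2/3})$ for undirected
shortest paths and $O(\nu)$ for perfect matchings. They show that neither exponent
can be improved with polynomially many function evaluations. To our knowledge,
nothing better was known for explicitly given mixes either, even in the following
special cases. In the \emph{minimum color path} problem, each edge carries a set of
colors and a path pays for every color it meets. The best ratio was
$O(\nu^{2/3})$ \cite{Kum}. With one color per edge, $O(\sqrt\nu)$ is possible
\cite{HMS}, and $2^{\log^{1-\varepsilon}\nu}$ is NP-hard \cite{ZCTZ}. For the
\emph{minimum label perfect matching} problem \cite{Mon}, where each edge has one
color, we know of no earlier ratio $O(\nu^{1-\varepsilon})$. Much stronger results
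for paths are available under a single discrete set \cite{KZ,LXZ} or a single
symmetric norm \cite{CLRZ}, but these do not cover mixes.

We prove the following guarantees for graphs without parallel edges.
\begin{center}
\begin{tabular}{lcc}
 & limit of submodularity \cite{GKTW} & this paper\\ \hline
undirected shortest path & $\nu^{2/3}$ & $\tilde O(\nu^{9/16})$\\
directed shortest path & $\nu^{2/3}$ & $\tilde O(\nu^{19/31})$\\
assignment & $\nu$ & $\tilde O(\nu^{7/10})$
\end{tabular}
\end{center}
Here $\tilde O$ hides a factor $O(\log^5\nu\cdot\log(\nu NK))$, and the algorithms
are randomized. They apply to any mix of \emph{standard} sets. By this we mean
subsets of $\R^n_+$ that are interval, budgeted or discrete (or the convex hull of
a discrete set), ellipsoids contained in $\R^n_+$, or intersections of $\R^n_+$ with
an axis-parallel ellipsoid with nonnegative center. In particular, the objective
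need not be submodular, and the number $K$ of scenarios per discrete set enters
only logarithmically. We do not know whether the exponents are optimal.

Our algorithms pay in advance for some of the uncertainty sets, which makes a
random subgraph cheap, and then solve one nominal problem. Paying for frequent sets
and conditioning on another one is the idea behind the Red-Blue Set Cover algorithm
of Chlamt\'a\v{c}, Makarychev and Vakilian \cite{CMV}; repeated conditioning
appears in \cite{BCCFV,CDM}. In those problems, cheap partial solutions can be
collected greedily. Pieces of different paths or matchings need not fit together,
and our main task is to show that few random pieces already come close to a whole
solution. We use constraints of Sherali--Adams type \cite{SA}, tree sampling as in
\cite{GKR}, spectral sampling as in \cite{SS}, and a potential function in the
spirit of the analysis of parallel greedy spanners \cite{HHT}.

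Section~\ref{sec:round} develops the relaxation and the sampling procedure.
Section~\ref{sec:net} applies them to paths and assignments, and
Section~\ref{sec:con} lists open questions.

\section{Rounding under Mixed Uncertainty}
\label{sec:round}

Let $G=(V,E)$ be a directed or undirected graph without parallel edges, with $\nu$
nodes and $n\le\nu^2$ edges. We assume that $\nu$ exceeds a suitable constant, and
set $L=\lceil\log_2\nu\rceil+1$. Edge sets are identified with their incidence
vectors. For $z\in\R^E_+$ and $F\subseteq E$, we write $z(F)=\sum_{e\in F}z_e$, and
$z|_F$ for $z$ with the entries outside $F$ set to zero. The sum of $z$ over all
edges at $v$, in either direction, is $\deg_z(v)$.

We first bring all standard sets into one form.

\begin{lemma}\label{normal}
In polynomial time, and losing a factor $O(L)$, the objective of (WRP) with
standard sets can be replaced by $f=\sum_j f_j$, where $f_j(z)=\max_k c^{k,j}z$.
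The total number of scenarios is $S\le NK\nu^{O(1)}$. For each $j$ there are
$w_j>0$ and $E_j\subseteq E$ such that the vectors $c^{k,j}\ge0$ vanish outside
$E_j$, and $w_j/2<\max_k c^{k,j}_e\le w_j$ for $e\in E_j$.
\end{lemma}
\begin{proof}
We absorb the weights into the sets. It suffices to replace each worst-case cost
$\phi$ by a function of this form that lies between $\Omega(\phi)$ and $O(L\phi)$
on all edge sets $X$.

For a discrete set, group the edges into classes
$\{e:2^{a-1}<\max_kc^k_e\le2^a\}$, $a\in\mathbb Z$, and restrict the scenarios to
each nonempty class. The sum of the resulting functions is at least $\phi$. Let $a^*$ be the
highest class meeting $X$. The $O(L)$ classes with $2^{a^*}/n\le 2^a\le 2^{a^*}$
contribute at most $\phi(X)$ each, and the others at most $2^{a^*}<2\phi(X)$
together.

A term that equals $w$ if $X$ meets a given edge set, and zero otherwise, has the
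required form, with multiples of unit vectors as scenarios. Linear functions are
sums of such terms. This covers intervals and nominal costs. It also covers an
ellipsoid in $\R^n_+$ with center $\hat c$, since by symmetry all its points satisfy
$c\le2\hat c$.

For a budget $\Gamma\in[n]$ and deviations $d_1\ge\dots\ge d_n\ge d_{n+1}=0$, the
worst-case deviation is
$wc_\Gamma(X)=\sum_i(d_i-d_{i+1})\min\{\Gamma,|X\cap[i]|\}$. Let $\Gamma'$ be the
power of two in $(\Gamma/2,\Gamma]$. Draw $g:[n]\to[\Gamma']$ from a pairwise
independent family of size $O(n^2)$. For $Y\subseteq[n]$ and
$t=\min\{|Y|,\Gamma'\}$,
\[ \min\{\Gamma,|Y|\}\ \ge\ \E|g(Y)|\ \ge\ t-\tbinom t2/\Gamma'\ \ge\
\tfrac14\min\{\Gamma,|Y|\}. \]
Moreover, $\E|g(Y)|$ is a sum of terms as above, one for each $g$ and each value.

Finally, the deviation of an axis-parallel ellipsoid has the form
$\psi(X)=(\sum_{i\in X}d_i^2)^{1/2}$. We have $wc_\Gamma/\sqrt\Gamma\le\psi$ for
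each $\Gamma$. The entries of ranks $\Gamma,\dots,2\Gamma-1$ in $X$ have Euclidean
norm at most $wc_\Gamma/\sqrt\Gamma$. Hence the sum of $wc_\Gamma/\sqrt\Gamma$ over
the powers of two $\Gamma\le n$ lies between $\psi$ and $O(L\psi)$. Irrational
coefficients are rounded within a factor of two.
\end{proof}

From now on we minimize $f$, which is monotone, subadditive and positively
homogeneous on $\R^E_+$. The nominal problem with costs $f(\{e\})$ determines the
optimal value within a factor $n$, and finds a solution of value zero if there is
one. By trying $O(L)$ scalings, we may assume that the optimal value lies in
$[1/4,1/2]$. We delete all edges with $f(\{e\})>1$.

Let $P$ be the polyhedron of unit $s$-$t$ flows for directed paths, of vectors
$x\ge0$ with value at least one on each $s$-$t$ cut for undirected paths, and of
fractional perfect matchings for assignments. For a sequence $J$ of indices, let
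$E_J=\bigcap_{j\in J}E_j$, where $E_\emptyset=E$, and let $Jj$ be $J$ extended by
$j$. We compute a solution of
\begin{align}
& x\in P,\quad y\ge0,\quad y_\emptyset=1 \notag\\
& \textstyle\sum_j w_j\,y_{Jj}\le y_J && \forall\,|J|\le3 \label{lp1}\\
& f(x|_{E_J})\le y_J && \forall\,|J|\le3 \label{lp2}\\
& \deg_{x|_{E_J}}(v)\le2y_J && \forall\,|J|\le4,\ v\in V. \label{lp3}
\end{align}
This can be written as a linear program of polynomial size. It is feasible: let $x$
be an optimal solution, and set $y_J=1$ if $x$ meets $E_j$ for all $j\in J$, and
$y_J=0$ otherwise. The indices $j$ with $y_j=1$ have total weight at most
$2f(x)\le1$. Note that \eqref{lp3} implies $x_e\le2y_J$ for all $e\in E_J$.

Fix a parameter $\alpha\ge1$. We maintain a set $Z$ of \emph{bought} indices and a
set $T$ of \emph{selected} edges, starting with
\[ Z_0=\{j:y_j\ge1/\alpha\},\qquad T_0=\{e:x_e\ge2/\alpha\}. \]
Let $r_Z(e)=\sum_{j\notin Z:\,e\in E_j}w_j$. The \emph{length} of an edge is
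$\ell(e)=\min\{1,r_Z(e)\}$ if $e\in T$, and $\ell(e)=1$ otherwise. Edges in $T_0$
have length zero, and $w(Z_0)+f(T_0)\le2\alpha$. The following procedure shortens
further edges.

\begin{lemma}\label{sample}
Let $\tau\in(0,1]$, $\beta\ge1$, $m>0$ and $h\in\{2,3\}$. Let $F$ be a set of edges
with
\[ x_e\ \ge\ \delta:=\frac{2}{\alpha\beta^h\tau^{h(h+1)/2}}\qquad\forall e\in F. \]
In polynomial time we can sample an index set $Z'$, a vector $q\in[0,1]^E$, and a
vector $\hat x\ge0$ with support $T'\subseteq F$, with the following properties.
\begin{itemize}
\item[(a)] Given $Z'$ and $q$, the edges belong to $T'$ independently with
probabilities $q_e$. The \emph{charge} $w(Z')+f(q)$ has expectation at most
$7m\beta$.
\item[(b)] We have $r_{Z_0\cup Z'}(e)\le\tau$ for all $e\in T'$.
\item[(c)] The vector $\hat x$ arises from $x|_F$ in at most four stages. Given the
earlier stages, each new vector has the previous one as its expectation. It is the
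sum of a fixed nonnegative vector and of independent nonnegative random vectors, each
of which has all degrees at most $2/m$.
\end{itemize}
\end{lemma}
\begin{proof}
Set $b_0=\alpha$ and $b_i=\beta\tau^i$ for $i\ge1$. Replace $h$ by the largest
$i\in\{0,\dots,h\}$ with $\beta\tau^i\ge1$. As this only removes factors below one,
we still have $x_e\ge2/(b_0\cdots b_h)$ on $F$. For $|J|\le h$ with $y_J>0$, let
\[ B(J)=\{j:y_{Jj}\ge y_J/b_{|J|}\}. \]
Then $B(\emptyset)=Z_0$, and $w(B(J))\le b_{|J|}$ by \eqref{lp1}. Let $Z(J)$ be the
union of $B$ over all prefixes of $J$, including $\emptyset$ and $J$.

Each $e\in F$ sends one unit down the tree of sequences, starting with
$\theta_e(\emptyset)=1$. Suppose that $\theta_e(J)>0$. If $r_{Z(J)}(e)\le\tau$, then
$e$ \emph{stops} at $J$. Otherwise we set
\[ \theta_e(Jj)=\theta_e(J)\,\frac{w_j}{r_{Z(J)}(e)}\qquad
\text{for all }j\notin Z(J)\text{ with }e\in E_j. \]
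All other values are zero. Thus $\theta_e(J)>0$ implies $e\in E_J$ and $y_J>0$. An
edge that reaches depth $h$ stops there. Otherwise it would reach a sequence $J$ of
length $h+1\le4$, and we would get $x_e\le2y_J<2/(b_0\cdots b_h)$.

Define $z^J_e=x_e\theta_e(J)$ and $\mu_J=y_J\prod_{j\in J}(w_j/\tau)$. Since
$\theta_e(J)\le\prod_{j\in J}(w_j/\tau)$, constraints \eqref{lp1}--\eqref{lp3} give
\begin{equation}\label{mu}
\sum_{|J|=i}\mu_J\le\tau^{-i},\qquad f(z^J)\le\mu_J,\qquad \deg_{z^J}(v)\le2\mu_J.
\end{equation}
Consider only sequences with $z^J\ne0$. Let $\rho_\emptyset=1$ and
$\rho_{Jj}=\min\{\rho_J,m\mu_{Jj}\}$. We keep the root, and keep each child $Jj$ of
a kept sequence independently with probability $\rho_{Jj}/\rho_J$. So $J$ is kept
with probability $\rho_J$. Let $Z'$ be the union of $B(J)$ over the kept
$J\ne\emptyset$. For $i=0,\dots,h$, let $x^i_e$ be the sum of $z^J_e/\rho_J$ over
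the kept $J$ such that either $|J|=i$, or $|J|<i$ and $e$ stops at $J$. Finally, set
$q_e=\min\{1,mx^h_e\}$, sample $T'$ accordingly, and let $\hat x_e=x^h_e/q_e$ on
$T'$.

Every edge of $T'$ stops at a kept sequence, whose prefixes are kept as well. This
proves (b). By \eqref{mu},
\[ \E\,w(Z')\le\sum_{i=1}^hm\tau^{-i}b_i\le3m\beta,\qquad
\E f(q)\le m\sum_{J}f(z^J)\le m\sum_{i=0}^h\tau^{-i}\le4m\beta, \]
which proves (a). For (c), use the martingale $x|_F=x^0,\dots,x^h,\hat x$. If the
decision on a child $J$ of a kept sequence is random, then $\rho_J=m\mu_J$, so $z^J/\rho_J$ has degrees at
most $2/m$. If the decision on an edge is random, then $x^h_e/q_e=1/m$.
\end{proof}

A \emph{step} applies Lemma~\ref{sample} and adds $Z'$ to $Z$ and $T'$ to $T$. Its
parameters may depend on earlier steps, while $x$ and $y$ stay fixed. Lengths never
increase. Let $C$ be $2\alpha$ plus the sum of all charges so far.

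\begin{lemma}\label{cost}
With probability at least $9/10$, we have $f(X)\le C\log_2(10S)+\ell(X)$ at all
times and for all $X\subseteq E$.
\end{lemma}
\begin{proof}
Regard $T_0$ as sampled with $q=T_0$. Fix a scenario $c=c^{k,j}$. As $2^a\le1+a$ on
$[0,1]$, the product of $2^{c(T')/w_j}\exp(-cq/w_j)$ over all steps is a nonnegative
supermartingale. It ever exceeds $10S$ with probability at most $1/(10S)$. Let $Q$
be the sum of the vectors $q$. With probability at least $9/10$, we therefore have
$f_j(T)\le2f_j(Q)+w_j\log_2(10S)$ for all $j$ and at all times. Hence
$\sum_{j\in Z}f_j(T)\le C\log_2(10S)$.

Each edge of length one adds at most one to $f(X)$. The other edges of $X$ form a set
$X'\subseteq T$, and $f(X')\le\sum_{j\in Z}f_j(T)+\sum_{e\in X'}r_Z(e)$.
\end{proof}

It remains to create a short solution at a small charge. The edges of $T'$ are
strongly correlated, but the degree bound in (c) has two useful consequences.

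\begin{lemma}\label{matching}
If $m=1$ and $M$ is a maximum matching in $T'$, then $\E|M|\ge x(F)/40$.
\end{lemma}
\begin{proof}
Let $a_v=\deg_{x|_F}(v)\le2$. By (c), each stage adds at most $2a_v$ to the variance
of the degree of $v$. So $\E\sum_v\deg_{\hat x}(v)^2\le\sum_v10a_v=20x(F)$. The
$2|M|$ matched nodes cover $T'$, which gives
$\hat x(E)\le(2|M|\sum_v\deg_{\hat x}(v)^2)^{1/2}$. Taking expectations and using
the Cauchy--Schwarz inequality yields $x(F)^2\le40x(F)\,\E|M|$.
\end{proof}

\begin{lemma}\label{rect}
Let $G$ be directed and $\varepsilon\in(0,1]$. With probability at least
$1-\nu^{-2}$, the following holds for all disjoint $A,B\subseteq V$ such that $T'$
has no edge from $A$ to $B$:
\[ x\big(F\cap(A\times B)\big)=O\Big(\varepsilon\sum_{v\in A\cup B}\deg_{x|_F}(v)
+\frac{L\,|A\cup B|}{\varepsilon m}\Big). \]
\end{lemma}
\begin{proof}
We use the matrix Chernoff bound \cite[Theorem~1.1]{Tro}. If independent positive
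semidefinite $d\times d$ matrices have norm at most $R$, and their sum has
expectation $I$, then the sum has all eigenvalues in
$[1-\varepsilon,1+\varepsilon]$, except with probability at most
$2d\exp(-\varepsilon^2/(3R))$.

Take two unit vectors $\chi^+_v,\chi^-_v$ per node, forming an orthonormal basis of
$\R^{2\nu}$. Set $\kappa=60\ln\nu/(\varepsilon^2m)$ and
\[ H(z)=\kappa I+\sum_{(u,v)\in E}z_{uv}(\chi^+_u+\chi^-_v)(\chi^+_u+\chi^-_v)^t. \]
A vector with degrees at most $2/m$ contributes a matrix of norm at most $4/m$ to the
sum. For a stage leading from $z$ to $z'$, we apply the bound to
$H(z)^{-1/2}H(z')H(z)^{-1/2}$ with $R=4/(m\kappa)$, splitting the fixed part into
small summands. It fails with probability at most $4\nu^{-4}$. If no stage fails,
then
\[ |a^tH(\hat x)a-a^tH(x|_F)a|\le15\varepsilon\,a^tH(x|_F)a\qquad\forall a\in\R^{2\nu}. \]
Let $a_\pm=\sum_{u\in A}\chi^+_u\pm\sum_{v\in B}\chi^-_v$. For every $z$,
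\begin{gather*}
a_+^tH(z)a_+-a_-^tH(z)a_-=4z\big(E\cap(A\times B)\big),\\
a_\pm^tH(z)a_\pm\le\kappa|A\cup B|+2\sum_{v\in A\cup B}\deg_z(v).
\end{gather*}
The first expression vanishes for $z=\hat x$, and the claim follows.
\end{proof}

\section{Network Problems}
\label{sec:net}

Each algorithm performs some steps and returns a solution of minimum length $\ell$.
It meets its guarantee with probability at least $1/2$, which can be increased by
repetition.

\subsection{Shortest Paths}

Let $D=\dist(s,t)$ under the current lengths, and $d(v)=\min\{\dist(s,v),D\}$. An
undirected edge is oriented towards its endpoint with larger $d$. Every edge $(u,v)$
satisfies $d(v)-d(u)\le\ell(u,v)\le1$. It \emph{crosses} the level $\lambda$ if
$d(u)<\lambda<d(v)$.

A \emph{scale} is a power of two $\sigma\in[1/\nu,1]$, so there are at most $L$
scales. An edge $e=(u,v)$ has scale $\sigma$ if $\sigma/2<d(v)-d(u)\le\sigma$. It is
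then called \emph{large} if $x_e\ge(\alpha/(\nu\sigma))^2$. A level
$\lambda\in(0,D)$ is \emph{thin} if
\[ |\{v:|d(v)-\lambda|\le r\}|\le8\nu r/D\qquad\forall r>0. \]

\begin{lemma}\label{thin}
Let $D\ge12\alpha L$. The thin levels have measure at least $D/2$, and each of them
is crossed by large edges of total $x$-value at least $1/2$.
\end{lemma}
\begin{proof}
The first claim is the Hardy--Littlewood argument. A level that is not thin lies in
an open interval whose length is less than $D/(4\nu)$ times the number of nodes $v$
with $d(v)$ in it. A compact set of such levels is covered by finitely many of these
intervals, no three of which share a point. Their total length is at most $D/2$.

Let $\lambda$ be thin. No value $d(v)$ is closer to $\lambda$ than
$D/(8\nu)\ge1/\nu$. So the crossing edges form an $s$-$t$ cut, which has $x$-value at
least one, and each of them has a scale. As there are no parallel edges, at most
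$(8\nu\sigma/D)^2$ of them have scale $\sigma$. Those that are not large therefore
have total value at most $64L\alpha^2/D^2\le1/2$.
\end{proof}

We next choose parameters for which Lemma~\ref{sample} applies to all large edges of
scale $\sigma$. For $c\ge1$ and $\alpha\le\nu^{2/3}$, set
\begin{equation}\label{par}
\gamma=2c^2(\nu^4/\alpha^6)^{1/5},\qquad\beta=\gamma/\sigma\ge1,\qquad\tau=\sigma/c.
\end{equation}
The thresholds $\delta$ for $h=2$ and $h=3$ have the product
\[ \frac{2c^3}{\alpha\gamma^2\sigma}\cdot\frac{2c^6}{\alpha\gamma^3\sigma^3}
\le\Big(\frac{\alpha}{\nu\sigma}\Big)^4. \]
We use the value of $h$ with the smaller threshold, so that
$\delta\le(\alpha/(\nu\sigma))^2$.

\begin{theorem}\label{undirected}
The shortest path problem on undirected graphs without parallel edges, under any mix
of standard sets, has a randomized polynomial-time
$\tilde O(\nu^{9/16})$-approximation.
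\end{theorem}
\begin{proof}
Let $\alpha=\nu^{9/16}$ and $c=80L$, so that $\gamma=2c^2\nu^{1/8}$. We perform steps
while $D\ge12\alpha L$. Integrating Lemma~\ref{thin} over the thin levels shows that
the sum of $x_{uv}(d(v)-d(u))$ over the large edges is at least $D/4$. Hence there is
a scale $\sigma$ whose large edges $F$ satisfy $x(F)\ge D/(4L\sigma)\ge3\alpha/\sigma$.
We perform a step for $F$ with $m=1$ and the parameters \eqref{par}.

To measure progress, define
\[ \Phi_\sigma(u)=\sum_{a\in V}\exp\big(-8L\dist(u,a)/\sigma\big)\in[1,\nu],\qquad
\Psi=\sum_\sigma\sum_{u\in V}\log_2\Phi_\sigma(u)\le\nu L^2. \]
No value $\Phi_\sigma(u)$ ever decreases. Let $(u,v)\in T'$. Before the step,
$\dist(u,v)>\sigma/2$. So for each $a$, the smaller of its terms in $\Phi_\sigma(u)$
and $\Phi_\sigma(v)$ is at most $e^{-2L}\le1/(5\nu)$. The larger terms thus sum to at
least $0.9(\Phi_\sigma(u)+\Phi_\sigma(v))$. After the step,
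$\ell(u,v)\le\tau=\sigma/(80L)$. Consequently, both new values are at least
\[ e^{-1/10}\cdot0.9\,(\Phi_\sigma(u)+\Phi_\sigma(v))
\ge1.6\sqrt{\Phi_\sigma(u)\Phi_\sigma(v)}, \]
and the product $\Phi_\sigma(u)\Phi_\sigma(v)$ at least doubles. So $\Psi$ grows by
at least the size of a maximum matching in $T'$.

Given the earlier steps, the expected growth is at least $3\alpha/(40\sigma)$ by
Lemma~\ref{matching}, and the expected charge is at most $7\gamma/\sigma$. Summing
over all steps, their expected number is $O(\nu L^2)$, and
\[ \E\,C=O(\alpha+\gamma\nu L^2/\alpha)=O(\alpha L^4). \]
Each of these two quantities exceeds ten times its expectation with probability at
most $1/10$; we abort if there are too many steps. The final path has length less than
$12\alpha L$, and Lemmas~\ref{cost} and~\ref{normal} complete the proof.
\end{proof}

The potential $\Psi$ relies on symmetric distances. In directed graphs we use
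Lemma~\ref{rect} instead.

\begin{theorem}\label{directed}
The shortest path problem on directed graphs without parallel edges, under any mix of
standard sets, has a randomized polynomial-time
$\tilde O(\nu^{19/31})$-approximation.
\end{theorem}
\begin{proof}
Let $\alpha=\nu^{19/31}$, $\varepsilon=\alpha^3/\nu^2$ and $c=4$, so that
$\gamma=32\nu^{2/31}$. For each scale $\sigma$, we perform one step with the
parameters \eqref{par} and
\[ F_\sigma=\{e:(\alpha/(\nu\sigma))^2\le x_e<2/\alpha\},\qquad
m=\nu\sigma/(\varepsilon\alpha). \]
Then $m\beta=32\alpha$, so $\E\,C=O(\alpha L)$. Assume that the conclusion of
Lemma~\ref{rect} holds for all steps. By Lemma~\ref{cost} and Markov's inequality, it
suffices to show $D=O(\alpha L^2)$ for the final lengths.

Let $D\ge12\alpha L$ and let $\lambda$ be thin. For some $\sigma$, the large edges of
scale $\sigma$ crossing $\lambda$ have value at least $1/(2L)$. They have positive
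length, so they are not in $T_0$ and belong to $F_\sigma$. Let
$W=\{v:|d(v)-\lambda|\le\sigma\}$. Each of these edges lies in one of
\begin{align*}
&\{u\in W:d(u)<\lambda-\sigma/4\}\times\{v\in W:d(v)>\lambda\},\\
&\{u\in W:d(u)<\lambda\}\times\{v\in W:d(v)>\lambda+\sigma/4\}.
\end{align*}
All edges in these two products are longer than $\sigma/4=\tau$. So none of them was
sampled in the step for $\sigma$, and Lemma~\ref{rect} applies to both.

We bound the degrees in $W$. Let $\eta=(2/\alpha)(16\nu/D)^2$. The edges of
$F_\sigma$ inside $W$ have value at most $\eta$. Any other edge at $W$ leaves or
enters one of the sets $\{d<\lambda-\sigma\}$ and $\{d\le\lambda+\sigma\}$. An edge
leaving such a set has positive length, hence $x_e<2/\alpha$. Both its endpoints have
$|d-\lambda|\le2$. So the leaving edges have value at most $\eta$. The set contains
$s$ whenever it contains $t$, so by flow conservation the entering edges also have
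value at most $\eta$. Thus $\sum_{v\in W}\deg_{x|_{F_\sigma}}(v)\le6\eta$. Together
with $|W|\le8\nu\sigma/D$, we obtain
\[ \frac1{2L}=O\Big(\varepsilon\eta+\frac{L\nu\sigma}{D\varepsilon m}\Big)
=O\Big(\frac{\alpha^2}{D^2}+\frac{\alpha L}{D}\Big), \]
which gives $D=O(\alpha L^2)$.
\end{proof}

\subsection{Assignments}

Now let $G$ be bipartite, with all edges directed from left to right. Dual prices
take over the role of distances.

\begin{theorem}\label{assignment}
The perfect matching problem on bipartite graphs without parallel edges, under any
mix of standard sets, has a randomized polynomial-time
$\tilde O(\nu^{7/10})$-approximation.
\end{theorem}
\begin{proof}
Let $\alpha=\nu^{7/10}$ and $a_k=2^{-k}\nu$. Partition the support of $x$ into
\[ F_0=\{e:x_e\ge a_0/\nu^2\},\qquad
F_k=\{e:a_k/\nu^2\le x_e<2a_k/\nu^2\}\quad(k\ge1). \]
Since $x(E)=\nu/2$ and $n\le\nu^2/4$, we have $x(F_k)\le a_k$. For every power of two
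$\tau\in[\alpha/\nu,1]$ and every $k$ with $a_k\ge\alpha/\tau$, we perform a step for
$F_k$ with
\[ h=3,\qquad\varepsilon=\frac{\alpha}{\tau a_k},\qquad
m=\frac{\nu\tau^2a_k}{\alpha^2},\qquad\beta=\frac{2\alpha}{m}. \]
This is allowed, as $m\le\nu^{3/5}$ gives $\beta\ge1$, and
$\delta=\nu^3a_k^3/(4\alpha^{10})\le a_k/\nu^2$. There are at most $L^2$ steps, so
$\E\,C=O(\alpha L^2)$. Assume that the conclusion of Lemma~\ref{rect} holds for all
of them.

Let $D$ be the minimum length of a perfect matching. By linear programming duality,
there are prices $\pi$ with $\Delta_{uv}:=\pi_v-\pi_u\le\ell(u,v)\le1$ on all edges,
such that $D$ is the sum of the right prices minus the sum of the left prices. As $x$
is a fractional perfect matching, $D=\sum_ex_e\Delta_e$.

Fix $\tau$. Give each left node $u$ the key $\pi_u+\tau$ and each right node $v$ the
key $\pi_v$. Halve the sorted list of distinct keys recursively. At each split, let
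$A$ be the left nodes with keys in the lower half, and $B$ the right nodes with keys
in the upper half. The products $A\times B$ partition the pairs with
$\pi_v-\pi_u>\tau$. Edges in them are longer than $\tau$, so they were not sampled in
a step for $\tau$. There are at most $L$ depths, and at each depth the sets $A\cup B$
are disjoint. For $a_k\ge\alpha/\tau$, Lemma~\ref{rect} therefore yields
\[ x(\{e\in F_k:\Delta_e>\tau\})
=L\cdot O\Big(\varepsilon a_k+\frac{L\nu}{\varepsilon m}\Big)=O(\alpha L^2/\tau). \]
The remaining sets $F_k$ have total value at most $2\alpha/\tau$. Hence
$x(\{e:\Delta_e>\tau\})=O(\alpha L^3/\tau)$.

Every edge has $\Delta_e\le2\alpha/\nu$, or $\tau<\Delta_e\le2\tau$ for one of our
values $\tau$. It follows that
\[ D\le\alpha+\sum_\tau2\tau\,x(\{e:\Delta_e>\tau\})=O(\alpha L^4). \]
Markov's inequality and Lemmas~\ref{cost} and~\ref{normal} complete the proof.
\end{proof}

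\begin{corollary}
On graphs without parallel edges, and for any number of nonnegatively weighted colors,
there are randomized polynomial-time algorithms with ratio $O(\nu^{9/16}\log^4\nu)$
for undirected minimum color path, and $O(\nu^{2/3}\log^2\nu)$ for bipartite minimum
label perfect matching.
\end{corollary}
\begin{proof}
Both objectives already have the form of Lemma~\ref{normal}, with $f_j\le w_j$ on
edge sets. So $f(X)\le w(Z)+\ell(X)$ replaces Lemma~\ref{cost}, and the first claim
follows from the proof of Theorem~\ref{undirected}.

For the second claim, let $m=\nu^{2/3}$. Buy each color $j$ independently with
probability $\rho_j=\min\{1,my_j\}$, so that $\E\,w(Z)\le m$. Select all edges of
bought colors, and set $\hat x_e=x_e/\rho_j$ on them. These edges have length zero.
As each edge has one color, \eqref{lp3} gives property (c) with $F=E$, which is all
that the proof of Lemma~\ref{rect} uses. We repeat the halving argument with $\tau=0$
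and $\varepsilon=\nu^{-1/3}$, and obtain
$D\le x(\{e:\Delta_e>0\})=O(\nu^{2/3}L^2)$.
\end{proof}

\section{Conclusion}
\label{sec:con}

Mixing many uncertainty sets makes robust problems hard, but the explicit sum
structure is more useful than submodularity alone. For paths and assignments in graphs
without parallel edges, it gives polynomially better ratios than are possible for
submodular functions given by an oracle. This remains true for mixes of discrete sets,
which need not be submodular.

The best exponents remain open. A natural target is $\tilde O(\sqrt\nu)$ for undirected
paths, which would match the ratio for one color per edge. Other questions are whether
directed paths are harder than undirected ones, and whether
Theorem~\ref{assignment} extends to non-bipartite graphs. Finally, our relaxation is of
polynomial size but large, and a smaller one would be needed before the method could
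be used inside a tuning loop as in \cite{DGR}.

\end{document}
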